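# A Short Proof of the σ-Calculus: Pruned Diagrams and an Exact Third Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The σ-calculus of Correa and Bareinboim extends *do*-calculus to conditional and stochastic interventions. Its soundness proof merges two regimes into one model, applies the d-separation theorem there, and transfers paths back to the separate diagrams. We give a simpler proof, in which all three rules follow from one connected component of a pruned diagram. The proof uses no merged model and no outside result, not even the d-separation theorem. We also show that Rule 3, read literally, has a four-variable counterexample: its ancestor set must be computed in the diagram being tested. We prove the rule with this correction and show that the corrected condition is necessary as well as sufficient. Our theorem therefore covers every instance of the original that is valid for all models with the given diagrams.

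## 1 Introduction

Predicting the consequences of a policy before adopting it is a basic task of causal inference. Many policies do not fix a treatment at a constant. They choose it at random, or in response to other variables, and so they can add arrows to a causal diagram as well as remove them.

For concreteness, let $Z_1$ and $Z_2$ be two drugs that affect recovery $Y$, and let age $W$ affect all three. One hospital chooses $Z_2$ after seeing $Z_1$, while another chooses $Z_1$ after seeing $Z_2$. The probability $P(y\mid z_1,z_2,w)$ is the same in both, because it is determined by the mechanism of $Y$, which neither policy touches. This paper shows that the same reasoning justifies every change of regime in the σ-calculus.

The calculus is Theorem 1 of (Correa and Bareinboim, 2019), whose proof follows the method of (Pearl, 1995). It adds switch variables and invokes the soundness of d-separation (Geiger et al., 1990). Other treatments rest on comparable foundations. Malinsky et al. (2019) derive the atomic rules from the global Markov property of single-world intervention graphs. Heymann et al. (2021) obtain them from a single rule about topological separation, whose equivalence with d-separation is proved in companion papers. Shachter (1998) finds the mechanisms on which a query depends in a fixed network, using added parents and the d-separation theorem.

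We use two known ideas and prove both from the definitions. The first is the pruning test for d-separation (Darwiche, 2009, Thm. 4.1). The second is the cancellation of irrelevant factors in a conditional probability (Tian, 2004), which Correa and Bareinboim (2019, Lemma 1) use for their identification algorithm. Our contributions are the following:

1. **One argument for three rules.** We observe that the premise of each rule disconnects a pruned diagram. This gives the whole calculus without combining the two regimes.
2. **An exact third rule.** We give a counterexample to the printed Rule 3, correct it, and prove that no test on the diagrams can license more than the corrected rule.

## 2 Preliminaries

We work in the setting of (Correa and Bareinboim, 2019).

**Definition 1 (SCM).** A structural causal model $M$ has a finite set $\mathbf V$ of discrete endogenous variables, a set $\mathbf U$ of mutually independent exogenous variables, and a *mechanism* $V=f_V(Pa_V,U_V)$ for each $V\in\mathbf V$, where $Pa_V\subseteq\mathbf V\setminus\{V\}$ and $U_V\subseteq\mathbf U$. Its diagram has an edge $V'\to V$ when $V'\in Pa_V$, and an edge $V'\leftrightarrow V$ when $U_{V'}\cap U_V\neq\emptyset$.

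A mechanism may ignore some of its arguments. A *strategy* $\sigma_{\mathbf X}$ replaces the mechanisms of $\mathbf X$ by others, which may have different arguments, including fresh exogenous variables. The *idle* strategy changes nothing. The resulting model, diagram and distribution are $M_{\sigma_{\mathbf X}}$, $\mathcal G_{\sigma_{\mathbf X}}$ and $P(\cdot\,;\sigma_{\mathbf X})$. Every model, intervened or not, is assumed to have no directed cycle, so its equations have exactly one solution for each $\mathbf u$. We omit the regime nodes $\sigma_X\to X$, since they lie on no path between variables.

The graph $\mathcal G_{\overline{\mathbf Z}}$ lacks the edges with an arrowhead in $\mathbf Z$, and $\mathcal G_{\underline{\mathbf Z}}$ lacks the directed edges leaving $\mathbf Z$. The subgraph induced on $\mathbf D$ is $\mathcal G_{[\mathbf D]}$. The ancestor set $An(\mathbf W)_{\mathcal G}$ includes $\mathbf W$.

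A path repeats no node and may have length zero. An interior node is a *collider* if both of its edges on the path have arrowheads at it. A path is *open* given $\mathbf W$ if its colliders are in $An(\mathbf W)$ and its other interior nodes are outside $\mathbf W$. We write $(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf W)$ if no path from $\mathbf Y$ to $\mathbf Z$ is open.

Equalities of conditional probabilities are asserted whenever both sides are defined. No other positivity is assumed. Appendix A contains the entire soundness proof, and Appendix B proves the results on the scope of Rule 3.

## 3 The Calculus

In the printed Rule 3, the set $\mathbf Z(\mathbf W)$ is

$$\mathbf Z_0=\mathbf Z\setminus An(\mathbf W)_{\mathcal G_{\sigma_{\mathbf X}}}.$$

The rule deletes the edges into $\mathbf Z_0$ from both intervened diagrams and tests $(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf W)$ in each. A strategy, however, can turn a member of $\mathbf Z_0$ into an ancestor of $\mathbf W$.

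**Example 1 (Failure of the printed Rule 3).** Let $Y,Z_1,Z_2$ be independent fair bits, let $W=Z_2$, and take $\mathbf X=\emptyset$ and $\mathbf Z=\{Z_1,Z_2\}$. The only edge is $Z_2\to W$, so $\mathbf Z_0=\{Z_1\}$. Let $\sigma'_{\mathbf Z}$ be idle, and let $\sigma_{\mathbf Z}$ set $Z_1=Y$ and $Z_2=Z_1$, which gives

$$Y\to Z_1\to Z_2\to W.$$

Deleting the edges into $Z_1$ isolates $Y$ in both diagrams, so the printed premise holds. Yet

$$P(Y{=}1\mid W{=}1;\sigma_{\mathbf Z})=1,\qquad P(Y{=}1\mid W{=}1;\sigma'_{\mathbf Z})=\tfrac12 .$$

The literal statement therefore cannot be proved. The remedy is to take ancestors in the diagram being tested, and this is the only change we make.

**Theorem 1 (σ-calculus).** *Let $M$ be an SCM with diagram $\mathcal G$. Let $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ be disjoint, and let $\mathbf T,\mathbf W\subseteq\mathbf V\setminus(\mathbf Y\cup\mathbf Z)$ be disjoint sets that may meet $\mathbf X$. For arbitrary strategies $\sigma_{\mathbf X},\sigma_{\mathbf Z},\sigma'_{\mathbf Z}$, write $\mathcal H=\mathcal G_{\sigma_{\mathbf X}\sigma_{\mathbf Z}}$ and $\mathcal H'=\mathcal G_{\sigma_{\mathbf X}\sigma'_{\mathbf Z}}$.*

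**Rule 1.** *If $(\mathbf Y\perp\!\!\!\perp\mathbf T\mid\mathbf W)$ in $\mathcal G_{\sigma_{\mathbf X}}$, then*

$$P(\mathbf y\mid\mathbf w,\mathbf t;\sigma_{\mathbf X})=P(\mathbf y\mid\mathbf w;\sigma_{\mathbf X}).\tag{1}$$

**Rule 2.** *If $(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf W)$ in $\mathcal H_{\underline{\mathbf Z}}$ and in $\mathcal H'_{\underline{\mathbf Z}}$, then*

$$P(\mathbf y\mid\mathbf z,\mathbf w;\sigma_{\mathbf X},\sigma_{\mathbf Z})=P(\mathbf y\mid\mathbf z,\mathbf w;\sigma_{\mathbf X},\sigma'_{\mathbf Z}).\tag{2}$$

**Rule 3.** *If $(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf W)$ in $\mathcal H_{\overline{\mathbf Z(\mathbf W)}}$ and in $\mathcal H'_{\overline{\mathbf Z'(\mathbf W)}}$, where $\mathbf Z(\mathbf W)=\mathbf Z\setminus An(\mathbf W)_{\mathcal H}$ and $\mathbf Z'(\mathbf W)=\mathbf Z\setminus An(\mathbf W)_{\mathcal H'}$, then*

$$P(\mathbf y\mid\mathbf w;\sigma_{\mathbf X},\sigma_{\mathbf Z})=P(\mathbf y\mid\mathbf w;\sigma_{\mathbf X},\sigma'_{\mathbf Z}).\tag{3}$$

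## 4 Deriving the Rules by Pruning

The first lemma turns d-separation into ordinary disconnection. It adapts one direction of Darwiche's test to subgraphs of a diagram with bidirected edges.

**Lemma 1.** *Suppose $(\mathbf Y\perp\!\!\!\perp\mathbf B\mid\mathbf W)$ in a diagram. Let $\mathcal F$ be a subgraph in which no directed edge leaves $\mathbf W$ and every node has a directed path to $\mathbf Y\cup\mathbf B\cup\mathbf W$. Then no path of $\mathcal F$ joins $\mathbf Y$ to $\mathbf B$.*

Such subgraphs arise from conditional probabilities as follows.

**Definition 2 (Pruning).** For a query $P(\mathbf y\mid\mathbf c)$ in a model with diagram $\mathcal G$, let

$$\mathbf D=An(\mathbf Y\cup\mathbf C)_{\mathcal G},\qquad \mathcal F=\mathcal G_{[\mathbf D]\underline{\mathbf C}},$$

and let $\mathbf A$ be the set of nodes joined to $\mathbf Y$ by a path of $\mathcal F$. The *frozen system* consists of the equations of all variables in $\mathbf D$, with each right-hand-side occurrence of a variable of $\mathbf C$ replaced by its value in $\mathbf c$. Tildes denote its solution.

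The frozen system has diagram $\mathcal F$. Every node of $\mathcal F$ has a directed path in $\mathcal F$ to $\mathbf Y\cup\mathbf C$: take such a path in $\mathcal G$ and stop at its first node in that set. Freezing is the node-splitting operation of (Richardson and Robins, 2013), applied to the observed variables. It gives the following structural-equation form of Correa and Bareinboim's cancellation lemma.

**Lemma 2.** *Let $\mathbf C_{\mathbf A}=\mathbf C\cap\mathbf A$. If $P(\mathbf c)>0$, then*

$$P(\mathbf y\mid\mathbf c)=\Pr\big(\tilde{\mathbf Y}=\mathbf y\mid\tilde{\mathbf C}_{\mathbf A}=\mathbf c_{\mathbf A}\big).\tag{4}$$

*The right side uses only the mechanisms of $\mathbf A$, the law of their exogenous arguments, and the values that $\mathbf c$ gives to $\mathbf A$ and its parents.*

Each rule now says that something is absent from the right side of (4). In Rule 1 it is the value $\mathbf t$. In Rules 2 and 3 it is the mechanisms of $\mathbf Z$.

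**Example 2 (Opposite orders of treatment).** For the two hospitals, take $\mathbf C=\{Z_1,Z_2,W\}$. In both regimes $\mathcal F$ has no edges, so $\mathbf A=\{Y\}$. Eq. (4) gives $\Pr(f_Y(z_1,z_2,w,U_Y)=y)$ in each.

### Comparison with the Original Proof

The original proof of Rules 2 and 3 has three stages, and ours needs none of them.

First, it builds a model with switches between the strategies, whose diagram contains the union of $\mathcal H$ and $\mathcal H'$. We treat each regime in its own model.

Second, it applies the d-separation theorem to the merged model. That model can be cyclic, as in Example 2, so the usual theorem does not directly apply. We never use the theorem. It is Rule 1, and it follows from the same two lemmas.

Third, it transfers an open path of the merged diagram to one of the tested diagrams, separately for each rule. This is where the error enters: the argument treats an ancestor of $\mathbf W$ in the merged diagram as an ancestor in $\mathcal G_{\sigma_{\mathbf X}}$. We check instead that $\mathcal F$ is a subgraph of the tested diagram.

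## 5 The Scope of the Corrected Rule

The printed wording is valid in the most familiar situations.

**Corollary 1.** *Rule 3 holds with $\mathbf Z_0$ in place of both $\mathbf Z(\mathbf W)$ and $\mathbf Z'(\mathbf W)$ whenever no member of $\mathbf Z_0$ is an ancestor of $\mathbf W$ in $\mathcal H$ or $\mathcal H'$. This is so if $|\mathbf Z|=1$, or if neither strategy on $\mathbf Z$ adds a directed edge, as in do-calculus.*

In general, the corrected premise is exact. Criteria of this kind are known for invariance relative to a single graph (Zhang, 2008).

**Theorem 2.** *Suppose the premise of Rule 3 in Theorem 1 fails for $\mathcal H,\mathcal H'$. Then there are SCMs with these diagrams, having the same exogenous law and the same mechanisms outside $\mathbf Z$, in which some $P(\mathbf y\mid\mathbf w)$ is defined and takes different values.*

Hence, whenever the printed test accepts a pair of diagrams, either Theorem 1 proves its conclusion or that conclusion has a counterexample with those diagrams.

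## 6 Conclusions

A conditional probability is determined by the part of the pruned diagram connected to its outcome. We derived the three rules of the σ-calculus from this fact and one lemma about paths (Thm. 1). Rules 1 and 2 hold as originally stated. Rule 3 requires ancestors to be taken after the intervention, and it is then the strongest sound test on the diagrams (Thm. 2).

# Appendix

## A Proofs for Sections 3 and 4

**Proof of Lemma 1.** Suppose $\mathcal F$ has a path from $\mathbf Y$ to $\mathbf B$, and choose one, $p$, with the fewest colliders.

No collider $V$ of $p$ has a directed path $q$ to $\mathbf Y$ in $\mathcal F$. Otherwise, let $V'$ be the last node of $q$ on the part of $p$ from $V$ to its end in $\mathbf B$. Following $q$ backwards to $V'$ and then $p$ onwards gives a path with fewer colliders. Symmetrically, no collider has a directed path to $\mathbf B$ in $\mathcal F$.

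So every collider is an ancestor of $\mathbf W$. Every other interior node has a directed edge leaving it, so it is not in $\mathbf W$. Thus $p$ is open, a contradiction. ∎

**Proof of Lemma 2.** Fix $\mathbf u$. The original equations of $\mathbf D$ and the frozen system each have exactly one solution, and an assignment with $\mathbf C=\mathbf c$ solves one if and only if it solves the other. Hence the events $\{\mathbf Y=\mathbf y,\mathbf C=\mathbf c\}$ and $\{\tilde{\mathbf Y}=\mathbf y,\tilde{\mathbf C}=\mathbf c\}$ coincide for every $\mathbf y$, and

$$P(\mathbf y\mid\mathbf c)=\Pr(\tilde{\mathbf Y}=\mathbf y\mid\tilde{\mathbf C}=\mathbf c).$$

No edge of $\mathcal F$ joins $\mathbf A$ to $\mathbf D\setminus\mathbf A$. The frozen equations of these two sets therefore share no variable, endogenous or exogenous, and their solutions are independent. Dropping the conditions outside $\mathbf A$ gives (4), which involves only the frozen equations of $\mathbf A$. ∎

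**Proof of Theorem 1.**

*Rule 1.* Prune $M_{\sigma_{\mathbf X}}$ with $\mathbf C=\mathbf W\cup\mathbf T$. By Lemma 1, no path joins $\mathbf Y$ to $\mathbf T$ in $\mathcal G_{\sigma_{\mathbf X}[\mathbf D]\underline{\mathbf W}}$, which is $\mathcal F$ with the edges leaving $\mathbf T$ restored. So $\mathbf T$ contains no node of $\mathbf A$ and no parent of one. By Lemma 2, $P(\mathbf y\mid\mathbf w,\mathbf t;\sigma_{\mathbf X})$ does not depend on $\mathbf t$. Averaging over $\mathbf t$ given $\mathbf w$ yields (1).

*Rules 2 and 3.* Prune both regimes, with $\mathbf C=\mathbf W\cup\mathbf Z$ for Rule 2 and $\mathbf C=\mathbf W$ for Rule 3. Use primes for the second regime. In each rule, $\mathcal F$ is a subgraph of the tested diagram:

- In Rule 2, no directed edge of $\mathcal F$ leaves $\mathbf Z$.
- In Rule 3, $\mathcal F$ has no node in $\mathbf Z(\mathbf W)$. Such a node is not an ancestor of $\mathbf W$, so it would have a directed path to $\mathbf Y$ avoiding $\mathbf W$. From its last node in $\mathbf Z(\mathbf W)$ onwards, this path would be open in $\mathcal H_{\overline{\mathbf Z(\mathbf W)}}$.

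Lemma 1 gives $\mathbf A\cap\mathbf Z=\emptyset$, so the regimes share the mechanisms of $\mathbf A$. In particular, $\mathcal F_{[\mathbf A]}$ is a subgraph of $\mathcal H'$. Each of its nodes has a directed path within it to $\mathbf Y\cup\mathbf C$, and none of its directed edges leaves $\mathbf C$. It therefore survives the pruning of $\mathcal H'$, and $\mathbf A\subseteq\mathbf A'$. By symmetry, $\mathbf A=\mathbf A'$. The right side of (4) is thus the same in both regimes, which proves (2) and (3). ∎

## B Proofs for Section 5

**Proof of Corollary 1.** The hypothesis says that $\mathbf Z_0\subseteq\mathbf Z(\mathbf W)\cap\mathbf Z'(\mathbf W)$. Deleting more edges preserves d-separation, so the printed premise implies ours. If no directed edge is added, no ancestor is gained. If $\mathbf Z=\{Z\}$, a directed path from $Z$ to $\mathbf W$ uses no edge into $Z$, so the strategy on $Z$ cannot create one. ∎

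**Proof of Theorem 2.** We send a bit along an open path, as is customary in completeness proofs for d-separation (Geiger et al., 1990).

By symmetry, assume that a path from $Z\in\mathbf Z$ to $Y\in\mathbf Y$ is open given $\mathbf W$ in $\mathcal H_{\overline{\mathbf Z(\mathbf W)}}$. Write each of its bidirected edges as $\leftarrow U\to$, with a separate fair coin $U$. Prefix an edge $1\to Z$, which stands for a constant input to the mechanism of $Z$. If this makes $Z$ a collider, then an edge into $Z$ survived the deletion, so $Z\in An(\mathbf W)_{\mathcal H}$. Thus all colliders of the extended path are in $An(\mathbf W)_{\mathcal H}$, and none of its other nodes is in $\mathbf W$.

Define a model with diagram $\mathcal H$ in which each endogenous variable is a pair (bit, flag):

- A variable on the path that is not a collider, including $Y$, copies the bit of its parent on the path. If it has no such parent, it tosses a private fair coin. All other variables have bit $0$.
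- A variable has flag $1$ exactly when one of its parents in $\mathcal H$ has flag $1$, or it is a collider whose two neighbors on the path carry different bits.

Write $\mathbf 0$ for any all-zero assignment. The bits of $\mathbf W$ are always $0$, and a disagreement at any collider raises a flag in $\mathbf W$. So $\mathbf W=\mathbf 0$ exactly when no collider sees a disagreement, that is, when all coins equal the prefixed $1$. This event has positive probability, and on it $Y$ has bit $1$. Hence $P(\mathbf Y=\mathbf 0\mid\mathbf W=\mathbf 0)=0$.

For the second model, replace every mechanism of $\mathbf Z$ by the constant $(0,0)$. This removes the constant input $1$, so all variables are zero when all coins are $0$. Hence $P'(\mathbf Y=\mathbf 0\mid\mathbf W=\mathbf 0)$ is defined and positive.

Finally, represent the unused edges of $\mathcal H$ and $\mathcal H'$ by ignored arguments, with a separate exogenous variable for each bidirected edge. A variable outside $\mathbf Z$ lists the exogenous variables attached to it in either diagram. A variable in $\mathbf Z$ lists only those of its own regime. The two models then have exactly the required diagrams and share all mechanisms outside $\mathbf Z$. ∎
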